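# THE MMSSS2 CONJUGATE GRADIENT METHOD WITHOUT THE STRONG WOLFE LINE SEARCH: GLOBAL CONVERGENCE AND EXACT ORDER OF COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Malik et al. (2020) proved that the MMSSS2 conjugate gradient method is globally convergent under the strong Wolfe line search with $\sigma<1/80$, for functions that are bounded below and have a Lipschitz gradient near the initial level set. For the same formula and the same functions, we prove global convergence under the weak Wolfe, Goldstein and backtracking line searches, with all admissible parameters. No descent condition is assumed; a zero step is taken if a direction is not downhill. A gradient of norm at most $\epsilon$ is found in $O(\epsilon^{-2}\log(1/\epsilon))$ iterations, and examples in $\mathbb R^4$ attain this order. Under the strong Wolfe line search the exact order is $\epsilon^{-2}$ for every $\sigma<1$. If the value $\mu=0.6$ in the formula is replaced by $\mu\in[0,1]$, convergence under the three weaker searches is guaranteed in dimension $n\ge4$ if and only if $\mu>\mu_*\approx0.2631$.

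*2010 Mathematics Subject Classification.* 49M37, 65K10, 90C06.

*Key words and phrases.* Conjugate gradient method, global convergence, inexact line search, worst-case complexity.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be differentiable. For the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

a conjugate gradient method starts from a point $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots \tag{1.2}$$

Write $g_k=\nabla f(x_k)$. When $g_k^Td_k<0$, the stepsize $\alpha_k>0$ is usually required to satisfy the Armijo condition

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad 0<\delta<1. \tag{1.3}$$

Four standard line searches [2] combine (1.3) with a second requirement:

- *strong Wolfe:* $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$, where $\delta<\sigma<1$;
- *weak Wolfe:* $g_{k+1}^Td_k\ge\sigma g_k^Td_k$, where $\delta<\sigma<1$;
- *Goldstein:* $f(x_{k+1})\ge f(x_k)+(1-\delta)\alpha_kg_k^Td_k$, where $\delta<1/2$;
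- *backtracking:* $\alpha_k$ is the largest of $s,s\varrho,s\varrho^2,\dots$ satisfying (1.3), where $s>0$ and $0<\varrho<1$.

The directions are

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.4}$$

The coefficients related to this paper are those of Fletcher and Reeves (FR) [3], Zhang (NPRP) [4], and Rivaie et al. (RMIL) [5]:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad 
\beta_k^{NPRP}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2},\quad 
\beta_k^{RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2}.$$

Most convergence results for such coefficients use the strong Wolfe line search. Al-Baali [6] treated the FR method for $\sigma<1/2$, and Gilbert and Nocedal [7] extended his result to $|\beta_k|\le\beta_k^{FR}$. Malik, Mamat, Abas, Sulaiman and Sukono [1] introduced the MMSSS2 modification of NPRP and proved sufficient descent and global convergence for $\sigma<1/80$. Yousif et al. [8] gave a general criterion of this kind, again for the strong Wolfe line search. The theory of Dai et al. [9] allows strong Wolfe steps with any $\sigma<1$, provided that every direction is a descent direction.

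The work closest to ours is due to Dai. He proved that the FR method converges under the weak Wolfe line search if all directions are descent directions and the level set is bounded [10]. He also found a self-adjusting property of the Dai–Yuan method that does not depend on the line search [11]. Recent results for $0\le\beta_k\le\beta_k^{FR}$ in vector optimization are given in [12]. The FR theorems do not cover MMSSS2, whose coefficient can exceed $\beta_k^{FR}$. Bounds of $O(\epsilon^{-2})$ iterations without Wolfe steps were obtained in [13, 14], for methods equipped with restart tests.

In this article we remove the strong Wolfe line search from the convergence theorem of [1], keeping its assumptions on $f$. We show that, whatever the stepsizes, a run of poor MMSSS2 directions forces the gradient norm to grow geometrically. This yields global convergence and an explicit iteration bound under all four line searches (Theorem 3.3), whose order cannot be improved (Theorem 4.1). We also find which denominators allow such a convergence theorem (Theorems 3.5 and 4.2). The resulting criterion contains the FR theorem of [10] quoted above, includes MMSSS2, and excludes RMIL.

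## 2. FORMULA AND ALGORITHM

The formula of [1] can be written as

$$A_k=\max\left\{0,\ \|g_k\|^2-\left(\frac{\|g_k\|}{\|g_k-g_{k-1}\|}+1\right)|g_k^Tg_{k-1}|\right\}, \tag{2.1}$$

$$\beta_k^{MMSSS2}=\frac{A_k}{(1-\mu)\|d_{k-1}\|^2+\mu\|g_{k-1}\|^2},\qquad \mu=0.6. \tag{2.2}$$

If $g_k=g_{k-1}\neq0$, we put $A_k=0$, which is the continuous extension of (2.1). As long as $g_k\ne0$, let

$$\gamma_k=\|g_k\|,\qquad t_k=-\frac{g_k^Td_k}{\gamma_k^2},\qquad u_k=\frac{\|d_k\|^2}{\gamma_k^2},\qquad w_k=\frac{1+u_k}{\gamma_k^2}. \tag{2.3}$$

Thus $t_0=u_0=1$ and $t_k^2\le u_k$. We write $t_k^+=\max\{t_k,0\}$.

To compare denominators, we call a continuous function $\psi:[0,\infty)\to[0,\infty)$ a *weight* if it is positive on $(0,\infty)$ and $\psi(u)\ge1$ for all large $u$. Put

$$\beta_k^\psi=\frac{A_k}{\gamma_{k-1}^2\,\psi(u_{k-1})}. \tag{2.4}$$

For $0\le\mu\le1$, the function $\psi_\mu(u)=(1-\mu)u+\mu$ is a weight, and $\psi_{0.6}$ gives (2.2). Several of our results use only the bound

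$$|\beta_k|\le\frac{\gamma_k^2}{\gamma_{k-1}^2\,\psi(u_{k-1})}, \tag{2.5}$$

which $\beta_k^\psi$ satisfies because $0\le A_k\le\gamma_k^2$.

**Algorithm 1.** *(MMSSS2 method with a general line search)*

**Step 1.** *Select $x_0$, a tolerance $\epsilon\ge0$, and one of the four line searches. Put $k=0$.*

**Step 2.** *Stop if $\|g_k\|\le\epsilon$.*

**Step 3.** *Form $d_k$ from (1.4) and (2.2).*

**Step 4.** *If $g_k^Td_k<0$, find $\alpha_k$ by the line search. Otherwise put $\alpha_k=0$.*

**Step 5.** *Form $x_{k+1}$ from (1.2), increase $k$ by one, and return to Step 2.*

The zero step defines the method where a forward line search is unavailable. It counts as an iteration, and by (2.1) the next direction is the negative gradient. Every descent direction is accepted, however weak. In the setting of [1] zero steps never occur, and Algorithm 1 is the algorithm of that paper.

## 3. CONVERGENCE ANALYSIS UNDER GENERAL LINE SEARCHES

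We first study the directions and then prove the convergence theorems. The following definitions are used.

**Definition 3.1.** *The sufficient descent condition holds if $\inf_kt_k>0$. A method is globally convergent if, when run with $\epsilon=0$, it either reaches a point with $g_k=0$ or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Definition 3.2.** *Real stepsizes $\alpha_k$ are efficient with constant $\eta>0$ if, for all $k$,*

$$f(x_k)-f(x_{k+1})\ge\eta\,\frac{(\max\{0,-g_k^Td_k\})^2}{\|d_k\|^2+\|g_k\|^2}=\eta\,\frac{(t_k^+)^2}{w_k}. \tag{3.1}$$

This weakens the efficiency condition of Warth and Werner [15]. When $g_k^Td_k\ge0$, it asks only that $f$ does not increase, so a backward step is allowed as well as a zero step.

The first lemma starts from the identity used by Dai and Yuan [16].

**Lemma 3.1.** *Let (2.5) hold for a weight with $\psi(0)>0$. For arbitrary stepsizes and $k\ge1$,*

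$$w_k\le v_k+\frac{2t_k}{\gamma_k^2},\qquad\text{where}\quad v_k=\frac{u_{k-1}}{\gamma_{k-1}^2\,\psi(u_{k-1})^2}. \tag{3.2}$$

*If $\psi=\psi_{0.6}$, then*

$$v_k\le\frac59\,w_{k-1}\qquad\text{and}\qquad v_k\le\frac{25}{24\,\gamma_{k-1}^2}. \tag{3.3}$$

*Proof.* Taking squared norms in $d_k+g_k=\beta_kd_{k-1}$ gives

$$(u_k+1-2t_k)\gamma_k^2=\beta_k^2u_{k-1}\gamma_{k-1}^2.$$

Divide by $\gamma_k^4$ and apply (2.5) to obtain (3.2). For $\psi=\psi_{0.6}$ we have $u/\psi(u)^2=25u/(2u+3)^2$. The identities

$$(1+u)(2u+3)^2-45u=4u^3+(4u-3)^2,\qquad (2u+3)^2-24u=(2u-3)^2$$

show that, for $u\ge0$,

$$\frac{u}{\psi_{0.6}(u)^2}\le\min\left\{\frac59(1+u),\ \frac{25}{24}\right\}. \tag{3.4}$$

This proves (3.3). □

Call an index $k$ *good* if $t_k>1/12$, and *bad* otherwise. The index $0$ is good.

**Theorem 3.1.** *Let (2.5) hold with $\psi=\psi_{0.6}$, and let the stepsizes be arbitrary.*

*(a) If $m\ge1$ and the indices $j,\dots,j+m-1$ are bad, then*

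$$\gamma_{j+m-1}^2\ge\frac45\left(\frac32\right)^{m-1}\gamma_{j-1}^2.$$

*(b) If $k\ge1$ is good, then $t_k^2/w_k\ge\min\{\gamma_{k-1}^2,\gamma_k^2\}/174$.*

*Proof.* (a) For a bad index, $2t_k/\gamma_k^2\le1/(6\gamma_k^2)\le w_k/6$. Hence (3.2) gives $w_k\le\frac65v_k$. By (3.3),

$$w_k\le\frac23\,w_{k-1}\qquad\text{and}\qquad w_k\le\frac{5}{4\gamma_{k-1}^2}.$$

Use the second inequality at $k=j$ and the first at the remaining indices. Then

$$\frac1{\gamma_{j+m-1}^2}\le w_{j+m-1}\le\left(\frac23\right)^{m-1}\frac5{4\gamma_{j-1}^2}.$$

(b) From (3.2), (3.3) and $t_k>1/12$,

$$\frac{w_k}{t_k^2}\le\frac{25}{24\,t_k^2\gamma_{k-1}^2}+\frac2{t_k\gamma_k^2}\le\frac{150}{\gamma_{k-1}^2}+\frac{24}{\gamma_k^2},$$

and the claim follows. □

The strong Wolfe line search gives more information about the directions.

**Theorem 3.2.** *Let Algorithm 1 use the strong Wolfe line search with any $\sigma<1$. Then no two consecutive indices are bad, and*

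$$t_k\ge1-\frac{5\sigma}{2\sqrt6}\qquad\text{for all }k.$$

*In particular, the sufficient descent condition holds for $\sigma<2\sqrt6/5=0.9797\ldots$*

*Proof.* If $t_k\le0$, the step is zero and $t_{k+1}=1$. If $t_k>0$, then (1.4), (2.5) and the line search give

$$|t_{k+1}-1|=\frac{\beta_{k+1}|g_{k+1}^Td_k|}{\gamma_{k+1}^2}\le\frac{\sigma t_k}{\psi_{0.6}(u_k)}.$$

If also $t_k\le1/12$, the right side is at most $5/36$, so $k+1$ is good. For any $t_k>0$ it is at most $5\sigma/\sqrt{24}$, by $t_k\le\sqrt{u_k}$ and (3.4). □

For the convergence theorems we make the assumption of [1].

**Assumption 1.** *The function $f$ is bounded below on $\omega=\{x: f(x)\le f(x_0)\}$, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$ in a neighbourhood of $\omega$, where $L>0$.*

Put $\Delta=f(x_0)-\inf f$. The estimates in the next lemma are standard (see [2, 15]). We include a proof because $\omega$ need not be bounded or convex.

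**Lemma 3.2.** *Under Assumption 1, $\|\nabla f(x)\|^2\le2L\Delta$ on $\omega$. The stepsizes of Algorithm 1, with any choice of $\beta_k$, are efficient with*

$$\eta=\begin{cases}\delta(1-\sigma)/L&\text{for either Wolfe search},\\ 2\delta^2/L&\text{for the Goldstein search},\\ 2\delta\min\{s,\ \varrho(1-\delta)/L\}&\text{for backtracking}.\end{cases}$$

*Proof.* Let $x\in\omega$, let $p=-\nabla f(x)^Td>0$, and put $\bar\alpha=2p/(L\|d\|^2)$. Let $\alpha^*\in(0,\infty]$ be the supremum of those $\alpha$ for which $f\le f(x)$ on the segment $[x,x+\alpha d]$. For finite $\alpha\in[0,\alpha^*]$ this segment lies in $\omega$, so

$$f(x+\alpha d)\le f(x)-\alpha p+\tfrac12L\alpha^2\|d\|^2=f(x)-\alpha p\,(1-\alpha/\bar\alpha). \tag{3.5}$$

If $\alpha^*$ is finite, then $f(x+\alpha^*d)=f(x)$, which forces $\alpha^*\ge\bar\alpha$. Hence (3.5) holds on $[0,\bar\alpha]$. The choice $d=-\nabla f(x)$, $\alpha=1/L$ gives the gradient bound.

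A zero step satisfies (3.1) when $t_k\le0$. Otherwise take $x=x_k$ and $d=d_k$. By (1.3), $f$ decreases by at least $\delta\alpha_kp$.

- For a Wolfe step, $(1-\sigma)p\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2$.
- For a Goldstein step, either $\alpha_k>\bar\alpha$, or (3.5) gives $\alpha_k\ge\delta\bar\alpha$.
- For backtracking, (3.5) shows that (1.3) holds whenever $\alpha\le(1-\delta)\bar\alpha$. Hence $\alpha_k\ge\min\{s,\varrho(1-\delta)\bar\alpha\}$.

These bounds give (3.1), where in the last case we also use $2p\le\|d_k\|^2+\|g_k\|^2$. □

We can now prove the main theorem.

**Theorem 3.3.** *Suppose that Assumption 1 holds, that $\beta_k$ satisfies (2.5) with $\psi=\psi_{0.6}$, and that the stepsizes are efficient with constant $\eta$. If $N\ge1$ and $\|g_k\|>\epsilon>0$ for $0\le k<N$, then*

$$N\le\frac{174\,\Delta}{\eta\,\epsilon^2}\left(2+\log_{3/2}\frac{5L\Delta}{2\epsilon^2}\right). \tag{3.6}$$

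*In particular, Algorithm 1 is globally convergent under each of the four line searches, for all admissible parameters. For Algorithm 1 with the strong Wolfe line search and any $0<\delta<\sigma<1$,*

$$N\le\frac{348\,L\Delta}{\delta(1-\sigma)\,\epsilon^2}. \tag{3.7}$$

*Proof.* By (3.1), the values $f(x_k)$ do not increase. Thus $\gamma_k^2\le2L\Delta$ by Lemma 3.2, and the logarithm in (3.6) is positive.

Each good index $k<N$ decreases $f$ by at least $\eta\epsilon^2/174$. For $k\ge1$ this follows from Theorem 3.1(b), and for $k=0$ from $t_0^2/w_0=\gamma_0^2/2$. Hence there are at most $174\Delta/(\eta\epsilon^2)$ good indices below $N$.

If $m\ge1$ consecutive indices below $N$ are bad, Theorem 3.1(a) gives $\frac45(\frac32)^{m-1}\epsilon^2\le2L\Delta$. Therefore

$$m\le1+\log_{3/2}\frac{5L\Delta}{2\epsilon^2}.$$

Every maximal run of bad indices is preceded by a good index, so (3.6) follows. If an infinite run had $\liminf\gamma_k>0$, then $\inf\gamma_k>0$, and (3.6) would fail for large $N$.

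Under the strong Wolfe line search, Theorem 3.2 gives $m\le1$, which proves (3.7). □

For convex functions, the numerator (2.1) removes the logarithm and makes the whole gradient sequence converge.

**Theorem 3.4.** *Let $f$ be convex and bounded below, with an $L$-Lipschitz gradient on $\mathbb R^n$. Under each of the four line searches, Algorithm 1 with $\epsilon=0$ satisfies*

$$\sum_k\|g_k\|^2\le\left(\frac2\eta+\frac{8L}\delta\right)\Delta .$$

*Proof.* There are two cases.

**Case 1.** If $k=0$ or $A_k=0$, then $d_k=-g_k$. By (3.1), $\gamma_k^2\le\frac2\eta\,(f(x_k)-f(x_{k+1}))$.

**Case 2.** If $A_k>0$, put $y=g_k-g_{k-1}$. By (2.1), $|g_k^Tg_{k-1}|<\gamma_k\|y\|$. Hence $\gamma_k^2=g_k^Ty+g_k^Tg_{k-1}\le2\gamma_k\|y\|$. A convex function with an $L$-Lipschitz gradient satisfies [17, Theorem 2.1.5]

$$\frac{\|y\|^2}{2L}\le f(x_k)-f(x_{k-1})-g_{k-1}^T(x_k-x_{k-1}).$$

By (1.3), the right side is at most $(f(x_{k-1})-f(x_k))/\delta$. Thus $\gamma_k^2\le\frac{8L}\delta(f(x_{k-1})-f(x_k))$.

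Summing over both cases proves the theorem. □

The next theorem extends global convergence to other denominators. The weight $\psi\equiv1$ covers all coefficients with $|\beta_k|\le\beta_k^{FR}$, including NPRP and the FR case of [10].

**Theorem 3.5.** *Suppose that Assumption 1 holds and that $\psi$ is a weight with*

$$\psi(u)^2>\frac u{1+u}\qquad\text{for all }u\ge0. \tag{3.8}$$

*Then every method (1.2), (1.4) that satisfies (2.5) and uses efficient stepsizes is globally convergent.*

*Proof.* Suppose that an infinite run has $\gamma_k\ge\gamma>0$ for all $k$. The function $E(u)=1+u-u/\psi(u)^2$ is continuous and positive on $[0,\infty)$, and is at least $1$ for large $u$. So $E\ge E_0>0$. Put $c=E_0/(2L\Delta)$. Since $v_k=w_{k-1}-E(u_{k-1})/\gamma_{k-1}^2$, Lemmas 3.1 and 3.2 give

$$w_k\le w_{k-1}-c+\frac{2t_k^+}{\gamma^2}. \tag{3.9}$$

By (3.1), the numbers $b_k=(t_k^+)^2/(c\gamma^4w_k)$ have a finite sum. Applying the inequality $2x-c\le x^2/c$ in (3.9), we get $(1-b_k)w_k\le w_{k-1}$. Hence $\{w_k\}$ is bounded.

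Since $b_k\to0$, it follows that $t_k^+\to0$. Now (3.9) gives $w_k\le w_{k-1}-c/2$ for all large $k$, which contradicts $w_k>0$. □

## 4. WORST-CASE EXAMPLES

In this section we construct test functions showing that the orders of (3.6) and (3.7), and the inequality (3.8) for $u>0$, cannot be improved. As in the examples of Cartis, Gould and Toint [18], we prescribe a run and then interpolate a function.

Fix a weight $\psi$ and a number $a>0$, and put $\kappa=a/(2+2a)$. A finite or infinite sequence of pairs $(u_k,t_k)$ starting from $(1,1)$ is *admissible* if each transition $(u,t)\to(u',t')$ has one of two types:

- **Type I:** $t'=1$ and $1<u'\le1/\kappa$.
- **Type II:** $t^2\le\kappa u$, $u'=a$ and $0<t'\le\kappa$.

Type II is available from $(1/\kappa,1)$. Since $\kappa\le a$, it is also available from $(a,t)$ when $0<t\le\kappa$. With an admissible sequence we associate the positive numbers

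$$\gamma_0=1,\qquad\gamma_{k+1}^2=(u_{k+1}+1-2t_{k+1})\,\frac{\psi(u_k)^2}{u_k}\,\gamma_k^2. \tag{4.1}$$

**Lemma 4.1.** *Let $e\in\mathbb R^4$ be a unit vector. There is $\lambda>0$, depending only on $a$, such that every admissible sequence is realized through (2.3) by vectors $g_k,d_k\in\mathbb R^4$ that satisfy (1.4) with $\beta_k=\beta_k^\psi$, and*

$$g_{k+1}^Tg_k=0,\qquad g_{k+1}^Td_k=(1-t_{k+1})\gamma_k^2\psi(u_k),\qquad e^Td_k=\lambda\|d_k\|. \tag{4.2}$$

*Proof.* Let $r=\min\{\kappa,1/(2+a)\}^{1/2}$ and $\lambda=r^2/8$. By induction we also construct two-dimensional subspaces $V_k$ containing $g_k$ and $d_k$, such that the projection of $e$ on $V_k$ has norm at most $3\lambda/r$.

Choose a unit vector $d_0$ with $e^Td_0=\lambda$, and put $g_0=-d_0$. Let $V_0$ be spanned by $d_0$ and a nonzero vector orthogonal to both $d_0$ and $e$.

For the induction step, omit the index $k$, mark the index $k+1$ by a prime, and put $Q=\gamma^2\psi(u)$. We first find $q\in V$ with

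$$q^Tg=0,\qquad q^Td=(1-t')Q,\qquad \zeta^2:=\gamma'^2-\|q\|^2\ge r^2u'\gamma'^2. \tag{4.3}$$

For Type I, take $q=0$. For Type II, let $p=d+tg$. Then $p^Tg=0$ and $p^Td=\|p\|^2=(u-t^2)\gamma^2>0$. Take $q=(1-t')Q\,p/\|p\|^2$. Since

$$(1+a-2t')-(1+a)(1-t')^2=t'\,\big(2a-(1+a)t'\big)\ge0,$$

equation (4.1) gives

$$\frac{\|q\|^2}{\gamma'^2}=\frac{(1-t')^2}{(1+a-2t')(1-t^2/u)}\le\frac1{(1+a)(1-\kappa)}=\frac2{2+a}.$$

Thus $\zeta^2\ge u'\gamma'^2/(2+a)$, and (4.3) holds.

Take $\zeta>0$. For a unit vector $z\perp V$, define

$$g'=q-\zeta z,\qquad d'=-g'+\frac{\gamma'^2}{Q}\,d.$$

Then $\|g'\|=\gamma'$, and the first two relations of (4.2) hold. Since $g'\perp g$, the numerator (2.1) equals $\gamma'^2$, so $\gamma'^2/Q$ is the coefficient (2.4). Moreover $-g'^Td'=t'\gamma'^2$, and by (4.1)

$$\|d'\|^2=(2t'-1)\gamma'^2+\frac{\gamma'^4u}{\gamma^2\psi(u)^2}=u'\gamma'^2.$$

It remains to choose $z$. Write $\hat d$ and $\hat d'$ for the normalized directions. We have $\hat d'=v+\tau z$, where $v\in V$, $\|v\|\le1$ and $\tau\ge r$. Neither $v$ nor $\tau$ depends on $z$. The equation $e^T\hat d'=\lambda$ requires $e^Tz=(\lambda-e^Tv)/\tau$, a number of absolute value at most $4\lambda/r^2=1/2$.

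The projection of $e$ on $V$ has norm at most $3/8$, so its projection on $V^\perp$ has norm greater than $1/2$. Since $V^\perp$ is two-dimensional, a suitable unit vector $z$ exists.

Finally, let $V'=\operatorname{span}\{d,d'\}$, which contains $g'$. The component of $\hat d'$ orthogonal to $\hat d$ has norm at least $\tau\ge r$. Its inner product with $e$ is at most $2\lambda$ in absolute value. Hence the projection of $e$ on $V'$ has norm at most $\lambda+2\lambda/r\le3\lambda/r$. □

**Lemma 4.2.** *Consider an admissible sequence that is finite or has $\sum_k\gamma_k=\infty$, and suppose that*

$$D:=\sum_kt_k\gamma_k^2+\sup_k\gamma_k^2<\infty.$$

*Fix the line search parameters. There is $f\in C^\infty(\mathbb R^4)$ with the following properties.*

*(a) $f(x_0)-\inf f\le D$, and $\nabla f$ is Lipschitz with a constant $L_0$ depending only on $\psi$ and $a$.*

*(b) The method with coefficient $\beta_k^\psi$ and unit steps generates the vectors of Lemma 4.1. All its directions are descent directions.*

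*(c) The unit steps satisfy (1.3), the weak Wolfe conditions and, if $\delta<1/2$, the Goldstein conditions. The steps of Type I satisfy the strong Wolfe conditions.*

*Proof.* Put $x_0=0$, $x_{k+1}=x_k+d_k$ and $\xi_k=e^Tx_k$. By (4.2), $\ell_k:=\xi_{k+1}-\xi_k=\lambda\sqrt{u_k}\,\gamma_k$. The $u_k$ lie in a compact subinterval of $(0,\infty)$ determined by $a$, so (4.1) bounds $\gamma_{k+1}/\gamma_k$ from above. Hence there is $c\in(0,1]$, depending only on $\psi$ and $a$, with

$$\ell_k\ge2c\max\{\gamma_k,\gamma_{k+1}\}.$$

The open balls with centres $x_k$ and radii $c\gamma_k$ are therefore pairwise disjoint, because their projections on the line through $e$ are disjoint.

Fix a smooth $S:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth $\chi:\mathbb R^4\to[0,1]$ supported in the open unit ball and equal to $1$ near the origin. With $\theta=\max\{\delta,1/2\}$, define

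$$f(x)=-\theta\sum_kt_k\gamma_k^2\,S\!\left(\frac{e^Tx-\xi_k}{\ell_k}\right)+\sum_k\chi\!\left(\frac{x-x_k}{c\gamma_k}\right)g_k^T(x-x_k).$$

For a finite sequence, the last index is omitted from the first sum. For an infinite sequence, $\xi_k\to\infty$ and the $\gamma_k$ are bounded, so both sums are locally finite. Thus $f$ is smooth.

At any point, at most one term of each sum has a nonzero Hessian. Since $0<t_k\le1$, these two Hessians have norms at most $\max|S''|/(4c^2)$ and $C_\chi/c$, where $C_\chi$ depends only on $\chi$. The second sum is at most $\sup_k\gamma_k^2$ in absolute value, and $f(x_0)=0$. This proves (a).

We have $\nabla f(x_k)=g_k$ and $t_k>0$, which gives (b). Finally, $f(x_{k+1})=f(x_k)+\theta g_k^Td_k$. By (4.2), $g_{k+1}^Td_k\ge0$, with equality for Type I. This proves (c). □

We shall rescale these functions. For $\alpha,b>0$, the function

$$\tilde f(x)=\alpha b^2f\big(x/(\alpha b)\big) \tag{4.4}$$

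has an $(L_0/\alpha)$-Lipschitz gradient and satisfies $\tilde f(0)-\inf\tilde f\le\alpha b^2D$. With the constant stepsize $\alpha$, the method generates the vectors $bg_k$ and $bd_k$. The conditions in Lemma 4.2(c) are preserved, and backtracking with $s=\alpha$ accepts its first trial.

**Theorem 4.1.** *There are absolute constants $L_0,c_0,X_0>0$ with the following property. Let $L,\Delta,\epsilon>0$ satisfy $X:=L\Delta/\epsilon^2\ge X_0$. Consider the weak Wolfe search, the Goldstein search, or backtracking with $s=L_0/L$, the other parameters being arbitrary. Then there is $f\in C^\infty(\mathbb R^4)$, with an $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$, on which a run of Algorithm 1 makes at least*

$$c_0X\log X$$

*iterations without stopping. These iterations use descent directions and the constant stepsize $L_0/L$. For the strong Wolfe search, the same statement holds with $c_0X$ iterations.*

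*Proof.* Take $\psi=\psi_{0.6}$ and $a=1$, so that $\kappa=1/4$. We use (4.4) with $\alpha=L_0/L$ and $b=2\epsilon$. It then suffices to find admissible sequences of the required lengths with all $\gamma_k\ge1$ and $D\le X/(4L_0)$.

Let $1\le u\le2$ and $0<t,t'\le1/4$. By (4.1), the transitions

$$(u,1)\to(4,1),\qquad(4,1)\to(1,t),\qquad(1,t)\to(1,t')$$

multiply $\gamma^2$ by

$$3\psi(u)^2/u,\qquad 2.42\,(1-t),\qquad 2(1-t'), \tag{4.5}$$

respectively. We have $24/25\le\psi(u)^2/u\le1$, by (3.4) and $(2u+3)^2-25u=(u-1)(4u-9)\le0$. So every factor in (4.5) is at least $3/2$, the first is at most $3$, and the product of the first two is at most $8$.

For an integer $m\ge2$, consider a block of $m+2$ pairs

$$(u,1),\quad(4,1),\quad\underbrace{(1,2^{-m}),\ \dots,\ (1,2^{-m})}_{m\text{ times}},$$

where $1\le u\le2$ and $\gamma=1$ at the first pair. Throughout the block $\gamma\ge1$. At the $i$th of the last $m$ pairs, $\gamma^2\le2^{i+2}$. The block therefore contributes at most

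$$1+3+2^{-m}\sum_{i=1}^m2^{i+2}\le12$$

to $\sum_kt_k\gamma_k^2$. If $\Gamma\ge1$ is the last value of $\gamma^2$, the Type I transition to $(1+1/\Gamma,1)$ restores $\gamma=1$ and starts a new block.

Join $2^m$ blocks, the first with $u=1$. The sequence has $(m+2)2^m$ pairs, and

$$D\le12\cdot2^m+2^{m+2}=2^{m+4}.$$

Choose $m=\lfloor\log_2(X/(64L_0))\rfloor$. Then $D\le X/(4L_0)$. For large $X$, the number of steps is at least $m2^m\ge c_0X\log X$.

For the strong Wolfe search, take $K$ pairs with $t_k=1$ and $u_{k+1}=1+u_k/\psi(u_k)^2$. By (3.4), all transitions have Type I. By (4.1), $\gamma_k=1$, so $D=K+1$. Choose $K=\lfloor X/(4L_0)\rfloor-1$. □

**Remark 4.1.** Without convexity, the lower limit in the convergence statement of Theorem 3.3 cannot be replaced by a limit. Start block $j=0,1,\dots$ with $\gamma^2=2^{-j}$. After $(4,1)$, use the pairs $(1,2^{-k})$, where $k$ is the iteration index, until one of them has $\gamma_k\ge1$. This happens by (4.5). Then start the next block at $(1+2^{-j-1}/\gamma_k^2,1)$. We have $\gamma_k^2\le8$ throughout, and $\sum_kt_k\gamma_k^2\le4\sum_j2^{-j}+8\sum_k2^{-k}<\infty$. Lemma 4.2 gives a run with $\limsup\|g_k\|\ge1$.

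**Theorem 4.2.** *Let $\psi$ be a weight with $\psi(u)^2\le u/(1+u)$ for some $u>0$. Consider the weak Wolfe, Goldstein or backtracking line search, with any admissible parameters. There are $f\in C^\infty(\mathbb R^4)$ satisfying Assumption 1 and an infinite run with coefficient $\beta_k^\psi$ in which every direction is a descent direction and $\inf_k\|g_k\|>0$.*

*Proof.* Since $\psi(u)\ge1$ for large $u$, continuity gives $a>0$ with $\psi(a)^2=a/(1+a)$. Take the admissible sequence

$$(u_0,t_0)=(1,1),\qquad(u_1,t_1)=(1/\kappa,1),\qquad(u_k,t_k)=(a,2^{-k}\kappa)\quad(k\ge2).$$

For $k\ge2$, equation (4.1) becomes

$$\gamma_{k+1}^2=\left(1-\frac{2t_{k+1}}{1+a}\right)\gamma_k^2.$$

As $\sum_kt_k<\infty$, the numbers $\gamma_k$ tend to a positive limit. Hence $\sum_k\gamma_k=\infty$ and $D<\infty$, and Lemma 4.2 applies. For backtracking, use (4.4) with $\alpha=s$ and $b=1$. □

**Corollary 4.1.** *Let $n\ge4$, and replace $0.6$ in (2.2) by $\mu\in[0,1]$. Fix the weak Wolfe, Goldstein or backtracking line search. Every run of Algorithm 1 on every function satisfying Assumption 1 is globally convergent if and only if*

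$$\mu>\mu_*:=\max_{0\le u<1}\frac{\sqrt{u/(1+u)}-u}{1-u}\approx0.2631.$$

*Proof.* The quotient vanishes at $0$, is positive for small $u>0$, and tends to $-\infty$ as $u\to1$. So its maximum is attained in $(0,1)$. Setting the derivative to zero leads to $8u^3+7u^2+2u=1$, whose only positive root is $0.2409\ldots$ This gives the stated value.

For $u\ge1$ we have $\psi_\mu(u)\ge1$. For $0\le u<1$, the inequality $u+\mu(1-u)>\sqrt{u/(1+u)}$ says that $\mu$ exceeds the quotient. Thus Theorem 3.5 applies when $\mu>\mu_*$, and Theorem 4.2 applies when $\mu\le\mu_*$. For $n>4$, let $f$ be independent of the extra variables. □

Consecutive gradients are orthogonal in these examples, so the example for $\mu=0$ is also a nonconvergent run of the RMIL method. The iterates in Remark 4.1 and Theorem 4.2 are unbounded, as Assumption 1 permits. We do not claim these two results for bounded level sets.

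Table 1 compares the results for $\mu=0.6$ with those of [1].

**TABLE 1.** Guarantees for the MMSSS2 method under Assumption 1

| Line search | Convergence in [1] | Convergence here | Exact worst-case order ($n\ge4$) |
|---|---|---|---|
| Strong Wolfe | $\sigma<1/80$ | all $\sigma<1$ | $\epsilon^{-2}$ |
| Weak Wolfe | not treated | all $\sigma<1$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| Goldstein | not treated | all $\delta<1/2$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| Backtracking | not treated | all $\delta,s,\varrho$ | $\epsilon^{-2}\log(1/\epsilon)$ for $s=L_0/L$ |

## 5. CONCLUSION

Under the assumptions of [1] on the objective, and with a zero step along directions that are not downhill, the MMSSS2 method converges globally under the strong Wolfe, weak Wolfe, Goldstein and backtracking line searches. In dimension at least four, passing from strong to weak Wolfe steps changes the worst-case number of iterations by exactly one logarithmic factor. This factor disappears for convex functions with a globally Lipschitz gradient. The mixed denominator in (2.2) is what makes the weaker searches sufficient: the guarantee holds for $\mu_*<\mu\le1$, and it fails in $\mathbb R^4$ for $0\le\mu\le\mu_*$.
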